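# Reinforcement Learning with General Utilities: Variance Reduction on Arbitrary State-Action Spaces without Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a nonlinear function of the state-action occupancy measure. For finite spaces, Barakat, Fatkhullin and He (2023) obtained sample complexities $\tilde O(\epsilon^{-3})$ for stationarity and $\tilde O(\epsilon^{-2})$ for global optimality. They assume that the utility is smooth in both total variation and the Euclidean norm, and the Euclidean constant can grow with the number of states. We remove the Euclidean assumption and allow arbitrary state-action spaces, without using features or a density model. With $d$ policy parameters, our algorithm finds an $\epsilon$-stationary policy from $\tilde O(\min\{d\,\epsilon^{-3},\epsilon^{-7/2}\})$ trajectories. The bound becomes $\tilde O(\epsilon^{-3})$, free of $d$, if the utility has a $1/2$-Hölder second derivative or is smooth in some Hilbert embedding. The latter case contains the earlier theorem and lowers its horizon factor from $(1-\gamma)^{-9}$ to $(1-\gamma)^{-13/2}$. For concave utilities under gradient domination, $\tilde O(\epsilon^{-2})$ trajectories give global optimality, with no dimension factor.

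## 1. Introduction

Imitation, exploration and constrained control lead to objectives $F(\lambda^{\pi_\theta})$ that are nonlinear in the occupancy measure $\lambda^{\pi_\theta}$. The gradient of such an objective is an ordinary policy gradient (PG) for the *pseudo-reward* $\nabla F(\lambda^{\pi_\theta})$, which must itself be estimated.

Barakat, Fatkhullin and He [1], henceforth BFH, track the occupancy measure in Euclidean norm. Their main result (Theorem 4.4) is an $\tilde O(\epsilon^{-3})$ bound for finite spaces under the two conditions
$$\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_{\lambda,\infty}\|\lambda-\lambda'\|_1,\qquad \|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_{\lambda}\|\lambda-\lambda'\|_2 .$$
The second condition can hide the size of the space. A smooth penalty on a single expected cost can already have $L_\lambda=\sqrt{|\mathcal S||\mathcal A|}$. For large finite spaces, BFH use linear regression and obtain $\tilde O(\epsilon^{-4})$ up to an approximation error. They leave nonlinear utilities on continuous spaces open.

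We keep only the first condition. The occupancy measure then cannot be learned in the norm in which $F$ is smooth, since an empirical measure stays at maximal total variation distance from an atomless law. We show that the pseudo-reward can be learned nonetheless, and that it remains accurate while the samples are reused.

Our contributions are the following.

- We give a normalized variance-reduced PG method for arbitrary state-action spaces. Under total variation smoothness alone, it needs $\tilde O(\min\{d\,\epsilon^{-3},\epsilon^{-7/2}\})$ trajectories for stationarity and has no error floor (Theorem 4.5).
- The same theorem gives a dimension-free $\tilde O(\epsilon^{-3})$ bound under either of two further conditions. One of them includes the setting of BFH, where we also improve the dependence on the horizon and on $L_\lambda$.
- For concave utilities under gradient domination, we obtain $\tilde O(\epsilon^{-2})$ for the last iterate without either further condition (Theorem 4.9).

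**Related works.**

**Variance-reduced PG for standard RL.** Recursive gradient estimators [2, 3] give the rate $\epsilon^{-3}$ for linear utilities. Paczolay et al. [4] prove a matching lower bound in a black-box feedback model. Montenegro et al. [5] reach $\tilde O(\epsilon^{-2})$ by reusing trajectories, assuming importance weights of bounded variance, which we do not assume. Cesani et al. [6] prove an $\Omega(\epsilon^{-2})$ lower bound under weak gradient domination.

**RL with general utility.** The tabular rates go back to Zhang et al. [7]. Beyond the tabular case, [1, 8, 9] fit the occupancy measure within a function class, and their guarantees depend on the size and accuracy of that class. Lin et al. [10] obtain $\tilde O(\epsilon^{-2})$ for concave, $\ell_1$-smooth utilities with coordinatewise local gradients in linear and bilinear MDPs. They handle exploration, so their result and Theorem 4.9 are not comparable. To our knowledge, no earlier PG bound covers all utilities smooth in total variation without a model of the dynamics or of the occupancy measure.

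**Tools.** Controlling importance weights by normalized steps is due to BFH, and the dyadic gradient estimator follows Arora et al. [11]. Adding noise to permit data reuse comes from adaptive data analysis [12, 13]. We use its mutual information form [14, 15]. The $1/N$ plug-in bias for smooth functionals of measures is known; see [16]. The duality argument in Appendix C is in the spirit of [17].

## 2. Preliminaries

**Notations.** For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$, and $\langle r,\nu\rangle=\int r\,d\nu$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes absolute constants that may change between lines. The notation $\tilde O$ hides logarithms of $1/\epsilon$, the horizon and the constants in the assumptions, but never of the size of the space. All maps are assumed jointly measurable.

**Markov decision process with general utility.** The spaces $\mathcal S,\mathcal A$ are standard Borel, and $\mathcal X=\mathcal S\times\mathcal A$. The initial distribution and the transition kernel are unknown. Let $\gamma\in(0,1)$ be the discount factor and $h=(1-\gamma)^{-1}$. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, define
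$$\mu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_\theta}\big((s_t,a_t)\in\cdot\big).$$
Thus $\lambda^{\pi_\theta}=h\mu_\theta$. We write $f(\nu)=F(h\nu)$ and maximize $\Phi(\theta)=f(\mu_\theta)$.

**Problem formulation.** Let $\mathcal M$ be the set of nonnegative measures on $\mathcal X$ of mass at most $3$. We assume that $f$ has a derivative $r_\nu:\mathcal X\to\mathbb R$ on $\mathcal M$, in the sense that
$$f(\nu')-f(\nu)=\int_0^1\langle r_{\nu+s(\nu'-\nu)},\nu'-\nu\rangle\,ds .$$
The agent can evaluate $r_\nu(x)$ for finitely supported $\nu$.

A trajectory $\tau\sim P_\theta$ is obtained by running $\pi_\theta$ for an independent number $\ell$ of steps, where $\mathbb P(\ell=n)=(1-\gamma)\gamma^{n-1}$ for $n\ge1$. Its last state-action pair $x(\tau)$ has law $\mu_\theta$. We count trajectories, each of which has expected length $h$.

**Importance sampling and policy gradient.** Given an anchor $\theta_0$, let
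$$w_\theta(\tau)=\prod_{t<\ell}\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_0}(a_t|s_t)},\qquad \bar w_\theta=\min\{w_\theta,2\},$$
and let $\mathbb E_0$ denote expectation under $P_{\theta_0}$. For bounded $r$, put $\mathcal G(\theta,r)=\nabla_\theta\langle r,\mu_\theta\rangle$. Under the assumptions of Section 4, for $\theta$ near $\theta_0$,
$$\mathcal G(\theta,r)=\mathbb E_0\big[r(x(\tau))\nabla w_\theta(\tau)\big],\qquad \nabla\Phi(\theta)=\mathcal G(\theta,r_{\mu_\theta}).\tag{1}$$

## 3. Noisy Tree Policy Gradient Algorithm

The algorithm runs in epochs of $k=2^J$ steps, with $J\ge1$. It uses a batch parameter $N=2^p\ge k^2$. For $1\le t<k$, let $u_t$ be the largest power of two dividing $t$, and set
$$t^-=t-u_t,\qquad \beta_t=u_t/k .$$
Set also $u_0=k$.

Let $\mathcal P_t$ be the *dyadic* partition of $(0,t]$, defined by $\mathcal P_0=\emptyset$ and $\mathcal P_t=\mathcal P_{t^-}\cup\{(t^-,t]\}$. In Theorem 4.9 only, we use instead the *unit* partition into the intervals $(j-1,j]$.

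Each interval $(i,j]$ has its own batch $\mathcal D_j$ of $N(j-i)/k$ trajectories. A further batch $\mathcal D_0$ has $N$ trajectories. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, define
$$\hat\mu_t=\frac{1-t/k}{N}\sum_{\tau\in\mathcal D_0}\delta_{x(\tau)}+\frac1N\sum_{(i,j]\in\mathcal P_t}\ \sum_{\tau\in\mathcal D_j}\left[1+\mathrm{clip}\left(\frac{\bar w_{\theta_j}(\tau)-\bar w_{\theta_i}(\tau)}{(j-i)/k}\right)\right]\delta_{x(\tau)}.\tag{2}$$
This is a nonnegative measure of mass at most $2$.

> **Algorithm 1 (NT-PG).**
>
> **Input:** $\theta_{\rm init}$, $k$, $N$, radius $\rho$, noise scale $B$, number of epochs $R$.
>
> Set $\alpha=\rho/k$ and $\theta_0=\theta_{\rm init}$. In each epoch, for $t=0,\dots,k-1$:
>
> 1. Draw $\mathcal D_t$ from $P_{\theta_0}$, form $\hat\mu_t$, and let $\hat r_t=r_{\hat\mu_t}$.
> 2. Draw a fresh batch $\mathcal E_t$ of $u_t^2$ trajectories from $P_{\theta_0}$, and independent standard Gaussians $\xi_\tau,\xi'_\tau$ for $\tau\in\mathcal E_t$.
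> 3. If $t=0$, set $Y_\tau=\hat r_0(x(\tau))+B\xi_\tau$ and $v_0=k^{-2}\sum_{\tau\in\mathcal E_0}Y_\tau\nabla w_{\theta_0}(\tau)$.
> 4. If $t\ge1$, set
> $$Y_\tau=(\hat r_t-\hat r_{t^-})(x(\tau))+B\beta_t\xi_\tau,\qquad Y'_\tau=\hat r_{t^-}(x(\tau))+B\xi'_\tau,$$
> $$v_t=v_{t^-}+\frac1{u_t^2}\sum_{\tau\in\mathcal E_t}\Big[Y_\tau\nabla w_{\theta_t}(\tau)+Y'_\tau\big(\nabla w_{\theta_t}(\tau)-\nabla w_{\theta_{t^-}}(\tau)\big)\Big].$$
> 5. Set $\theta_{t+1}=\theta_t+\alpha v_t/\|v_t\|$, with $0/0=0$.
>
> The point $\theta_k$ is the anchor $\theta_0$ of the next epoch.

**Remark 3.1.** The batches $\mathcal D_j$ affect the iterates only through the noisy scalars $Y_\tau,Y'_\tau$. This limits how much the policy can overfit these batches. Because the noise is added to scalars, it costs no factor of $d$.

## 4. Convergence Analysis of NT-PG

**Assumption 4.1.** The policies have positive densities with respect to a fixed measure, and these are twice continuously differentiable in $\theta$. Moreover, $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le G^2$.

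**Assumption 4.2.** For all $\nu,\nu'\in\mathcal M$, $\|r_\nu\|_\infty\le B$ and $\|r_\nu-r_{\nu'}\|_\infty\le B\|\nu-\nu'\|_1$.

We write $g=G\sqrt h$. The softmax policies of BFH satisfy Assumption 4.1 by [7, Lemma 5.3]. Their bound $\|\nabla F\|_\infty\le l_\lambda$ and their $\ell_1$ condition give Assumption 4.2 with $B=\max\{hl_\lambda,h^2L_{\lambda,\infty}\}$.

BFH state their conditions on the set of occupancy measures, but their proofs apply them to estimates outside that set, which may have negative entries. In comparisons we therefore read their conditions as holding on the whole space.

Two optional constants $\kappa,\chi\in[1,\infty]$ sharpen our bound. Each is set to $\infty$ if its condition fails.

**(E)** For some map $\phi$ from $\mathcal X$ to the unit ball of a separable Hilbert space, and all $\nu,\nu'\in\mathcal M$,
$$\|r_\nu-r_{\nu'}\|_\infty\le\kappa B\,\Big\|\int\phi\,d(\nu-\nu')\Big\|.$$

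**(H)** Whenever the four measures involved lie in $\mathcal M$,
$$\|(r_{\nu+\zeta}-r_\nu)-(r_{\nu'+\zeta}-r_{\nu'})\|_\infty\le\chi B\,\|\zeta\|_1\|\nu-\nu'\|_1^{1/2}.$$

The algorithm does not use $\phi$. Condition (H) holds when the second derivative of $f$ is $1/2$-Hölder in total variation.

### 4.1 Control of the importance weights and the pseudo-rewards

**Lemma 4.3.** Let Assumption 4.1 hold. There is an absolute constant $C_0\ge1$ with the following property. For $p\ge2$ and $\theta,\theta'$ within distance $1/(2pg)$ of $\theta_0$, with norms taken under $P_{\theta_0}$,
$$\mathbb E_0w_\theta^{2p}\le2,\qquad \|w_\theta-w_{\theta'}\|_{L^p}\le C_0pg\|\theta-\theta'\|,$$
$$\|\nabla w_\theta\|_{L^2}\le C_0g,\qquad \|\nabla w_\theta-\nabla w_{\theta'}\|_{L^2}\le C_0g^2\|\theta-\theta'\|.$$

From now on we fix $\rho=1/(2C_0pg)$, where $p=\log_2N$. The next lemma is the main step of the analysis.

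**Lemma 4.4.** Let Assumptions 4.1 and 4.2 hold, and use dyadic partitions. Put $e_t=\|\hat r_t-r_{\mu_{\theta_t}}\|_{L^2(\mu_{\theta_t})}$. At every step of every epoch,
$$\mathbb Ee_t^2\le\frac{CB^2}{N}\min\Big\{1+\frac{k^2}{N}\min\{k,\chi^2J\},\ \ dJ\log(Nh),\ \ \kappa^2\Big\}.$$

### 4.2 First-order stationarity

**Theorem 4.5.** Let Assumptions 4.1 and 4.2 hold. Let $0<\epsilon\le Bg$, and let $\Delta>0$ be an upper bound on $\sup\Phi-\Phi(\theta_{\rm init})$. For a large enough absolute constant $C_1$, choose:

- $k=2^J\ge2$ minimal with $k/\sqrt J\ge C_1Bg/\epsilon$;
- $N=2^p$ minimal with $N\ge k^2\min\{\sqrt k,\ dJ\log_2(kh),\ \kappa^2,\ \chi\sqrt J\}$;
- $R=\lceil2\Delta/(\rho\epsilon)\rceil$.

Run Algorithm 1 with dyadic partitions, and draw $\bar\theta$ uniformly from the $Rk$ iterates with $t<k$. Then $\mathbb E\|\nabla\Phi(\bar\theta)\|\le\epsilon$, and the number of trajectories is
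$$\tilde O\left(\Big(1+\frac{\Delta g}{\epsilon}\Big)\frac{B^2g^2}{\epsilon^2}\cdot\min\Big\{\sqrt{\frac{Bg}{\epsilon}},\ d,\ \kappa^2,\ \chi\Big\}\right).$$

**Remark 4.6.** In the setting of BFH, (E) holds with $\phi$ the canonical basis and $\kappa=\max\{1,h^2L_\lambda/B\}$, and one may take $\Delta=2hl_\lambda$. Up to logarithms, the trajectory counts compare as follows.

| Setting | BFH | Theorem 4.5 |
|---|---|---|
| Linear utility | $h^6\epsilon^{-3}$ | $h^{9/2}\epsilon^{-3}$ |
| Finite space, $\ell_1$- and $\ell_2$-smooth | $h^9\epsilon^{-3}$ | $h^{13/2}\epsilon^{-3}$ |
| Any space, Assumption 4.2 with (E) or (H), fixed $h$ | not covered | $\epsilon^{-3}$ |
| Any space, Assumption 4.2 only, fixed $h$ | not covered | $\min\{d\epsilon^{-3},\epsilon^{-7/2}\}$ |

Appendix B of BFH quotes $h^6$ for the second row. However, the bound displayed in their Theorem 4.4 is at least of order $h^3T^{-1/3}$ after $T$ trajectories, for every stepsize, and we compare with that theorem. The count given by their proof is at least cubic in $L_\lambda$, whereas ours is at most quadratic and stays bounded as $L_\lambda\to\infty$.

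### 4.3 Global optimality

**Assumption 4.7.** The function $f$ is concave on the space of finite signed measures, and Assumption 4.2 holds on that space.

**Assumption 4.8.** There are an occupancy measure $\mu^\star$ and constants $D\ge1/g$ and $\epsilon_0\ge0$ such that, for all $\theta$ and all $\nu\in\mathcal M$,
$$\langle r_\nu,\mu^\star-\mu_\theta\rangle\le D\|\mathcal G(\theta,r_\nu)\|+\epsilon_0 .$$

This is weak gradient domination [18] for the linear problems with rewards $r_\nu$. The overparametrization condition of BFH (their Assumption 4.10, with inverse Lipschitz constant $l$) implies it with $\mu^\star$ optimal, $\epsilon_0=0$ and $D=\max\{2lh,1/g\}$. Indeed, for small $s>0$ that condition provides $\theta_s$ with
$$\mu_{\theta_s}=\mu_\theta+s(\mu^\star-\mu_\theta),\qquad \|\theta_s-\theta\|\le2lhs.$$
Pair the identity with $r_\nu$, divide by $s$, and let $s\to0$.

**Theorem 4.9.** Let Assumptions 4.1, 4.7 and 4.8 hold, and let $0<\epsilon\le B$. For a large enough absolute constant $C_1$, choose $k=2^J\ge2$ minimal with $k/J^{3/2}\ge C_1BDg/\epsilon$. Set $N=k^2$ and $R=\lceil(D/\rho)\log(4B/\epsilon)\rceil$. With unit partitions, the last iterate of Algorithm 1 satisfies
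$$f(\mu^\star)-\mathbb E\Phi(\theta_{\rm last})\le\epsilon_0+\epsilon ,$$
and the number of trajectories is $\tilde O\big(B^2(Dg)^3\epsilon^{-2}\big)$.

## 5. Large State-Action Space Setting

Corollary 5.6 of BFH gives $\tilde O(\epsilon^{-4})$ up to an approximation error. It requires features and an initial distribution bounded below, and its constants grow with $|\mathcal S||\mathcal A|$. Theorem 4.5 has a smaller exponent and none of these restrictions. Three examples show its scope.

**(a) A penalized cost.** Let $F(\lambda)=-\sqrt{1+\langle c,\lambda\rangle^2}$ with $c:\mathcal X\to\{\pm1\}$. Here $L_{\lambda,\infty}=1$ and $L_\lambda=\sqrt{|\mathcal X|}$, so the tabular bound of BFH grows at least like $|\mathcal X|^{3/2}$. We have $\kappa=1$, by taking $\phi=c$.

**(b) Pairwise interactions.** Let $f(\nu)=\frac12\iint K\,d\nu\,d\nu$ for a symmetric measurable $K$ with $|K|\le1$. Then $B=3$ and $\chi=1$.

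A change of embedding does not reduce this case to a Euclidean one. If $K$ is a symmetric $n\times n$ Hadamard matrix, (E) yields a factorization $K=UV^\top$ with row norms at most $3\kappa$ and $1$. Taking trace norms gives $n^{3/2}\le3\kappa n$, so $\kappa\ge\sqrt n/3$ for every $\phi$.

**(c) A soft minimum of infinitely many rewards.** Let $f(\nu)=-\log\int e^{-\langle c_z,\nu\rangle}m(dz)$, with $m$ a probability measure and $|c_z|\le1$. Up to sign, the derivatives of $f$ are cumulants of bounded variables. Hence Assumption 4.7 holds with $B=1$, and $\chi=O(1)$.

## 6. Perspectives

Under Assumptions 4.1 and 4.2 alone, we do not obtain a rate of $\epsilon^{-3}$ that is also free of $d$. Whether the factor $\min\{d,\epsilon^{-1/2}\}$ is necessary remains open. Our method also uses batches and knowledge of the problem constants, which BFH avoid, so a single-loop parameter-free version would be useful.

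# Appendix

## A. Proof of Lemma 4.3

Condition on $\ell$. Under $P_{\theta_0}$, each of the $\ell$ terms of $\log w_\theta$ has nonpositive conditional mean and absolute value at most $G/(2pg)$. Hoeffding's lemma gives $\mathbb E_0[w_\theta^{2p}\mid\ell]\le e^{\ell/(2h)}$. Therefore
$$\mathbb E_0w_\theta^{2p}\le\frac{1-\gamma}{e^{-1/(2h)}-\gamma}\le2 .$$

Let $S_\theta=\nabla\log w_\theta$. Under $P_\theta$ and given $\ell$, this is a martingale sum with $\ell$ increments of norm at most $G$. Pinelis' inequality [19] states that
$$\mathbb P(\|S_\theta\|\ge u\mid\ell)\le2e^{-u^2/(2\ell G^2)}.$$
Since $\|\ell\|_{L^q}\le Cqh$, we get $\|S_\theta\|_{L^q(P_\theta)}\le Cqg$ for $q\ge2$. By Cauchy–Schwarz,
$$\mathbb E_0\|\nabla w_\theta\|^p=\mathbb E_{P_\theta}\big[w_\theta^{p-1}\|S_\theta\|^p\big]\le(\mathbb E_0w_\theta^{2p-1})^{1/2}\big(\mathbb E_{P_\theta}\|S_\theta\|^{2p}\big)^{1/2}\le(Cpg)^p .$$
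The same computation applies with exponent $2$. Moreover, $\|\nabla^2w_\theta\|\le w_\theta(\|S_\theta\|^2+\ell G^2)$, so
$$\mathbb E_0\|\nabla^2w_\theta\|^2\le(\mathbb E_0w_\theta^3)^{1/2}\big(\mathbb E_{P_\theta}(\|S_\theta\|^2+\ell G^2)^4\big)^{1/2}\le Cg^4 .$$
Integrating along the segment from $\theta$ to $\theta'$ and applying Minkowski's inequality completes the proof. ∎

We record some consequences. The lemma shows that $\theta\mapsto w_\theta$ is differentiable in $L^2(P_{\theta_0})$, which proves the first identity in (1). Taking $\theta_0=\theta$ and using $\mathbb E_{P_\theta}\|S_\theta\|^2\le g^2$ gives
$$\|\mathcal G(\theta,r)\|\le g\|r\|_{L^2(\mu_\theta)},\qquad\text{and hence}\qquad\|\mu_\theta-\mu_{\theta'}\|_1\le g\|\theta-\theta'\|.\tag{3}$$
Assumption 4.2 gives
$$|f(\nu')-f(\nu)-\langle r_\nu,\nu'-\nu\rangle|\le\tfrac B2\|\nu'-\nu\|_1^2,\tag{4}$$
which together with (3) proves the second identity in (1).

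Finally, $\mathcal G(\cdot,r)$ is $C_0g^2\|r\|_\infty$-Lipschitz near every point, and hence globally. With (3), this shows that $\nabla\Phi$ is $CBg^2$-Lipschitz.

## B. Proofs for First-Order Stationarity

### B.1 Proof sketch

The proof has three steps.

(a) Along a fixed path of parameters, the pseudo-reward error is sub-Gaussian at scale $B/\sqrt N$ (Lemma B.2).

(b) The actual path depends on the data. We bound the cost of this dependence in three ways, which gives Lemma 4.4.

(c) The vector $v_t$ tracks $\mathcal G(\theta_t,\hat r_t)$ (Lemma B.4), and an ascent inequality concludes.

We work within one epoch, conditionally on its anchor $\theta_0$.

### B.2 Estimation along a fixed path

Call a path $\vartheta=(\vartheta_0,\dots,\vartheta_k)$ *admissible* if $\vartheta_0=\theta_0$ and all its steps have length at most $\alpha$. The path $\Theta$ of the algorithm is admissible. Write $\hat\mu_t(\vartheta)$ and $e_t(\vartheta)$ for the quantities obtained by substituting $\vartheta$ for $\Theta$.

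For deterministic $\vartheta$, formula (2) is a sum of at most $2N$ independent nonnegative measures $\zeta_\tau$. Their masses are at most $c_\tau$, where $c_\tau=(1-t/k)/N$ on $\mathcal D_0$ and $c_\tau=2/N$ otherwise. Thus
$$\sum c_\tau\le2,\qquad\sum c_\tau^2\le4/N.\tag{5}$$
Let $\bar\mu_t(\vartheta)=\mathbb E\hat\mu_t(\vartheta)$, with the mean defined setwise.

**Lemma B.1.** For either partition and every admissible path,
$$\|\bar\mu_t(\vartheta)-\mu_{\vartheta_t}\|_1\le2/N,\qquad\text{and}\qquad\|\hat\mu_t(\vartheta)-\hat\mu_{t^-}(\vartheta)\|_1\le3\beta_t\quad(1\le t<k).$$

*Proof.* Let $X$ be the argument of a clip in (2). Lemma 4.3 gives $\|X\|_{L^p}\le C_0pg\rho=1/2$. Hence
$$\mathbb E_0|X-\mathrm{clip}(X)|\le\mathbb E_0|X|^p\le1/N.$$
The factors $(j-i)/k$ sum to at most $1$, so removing all clips changes the mean by at most $1/N$. Without clips, the mean telescopes to $\mathbb E_0[\bar w_{\vartheta_t}\delta_{x(\tau)}]$. Its distance to $\mu_{\vartheta_t}$ is
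$$\mathbb E_0(w_{\vartheta_t}-2)_+\le2^{1-2p}\,\mathbb E_0w_{\vartheta_t}^{2p}\le1/N .$$
For the second claim, passing from $t^-$ to $t$ removes mass $\beta_t$ from the first sum in (2) and adds mass at most $2\beta_t$ to the second. ∎

**Lemma B.2.** There is an absolute constant $C_2$ such that every deterministic admissible path satisfies
$$\mathbb E\exp\Big(\frac{Ne_t(\vartheta)^2}{C_2B^2}\Big)\le2 .$$

*Proof.* Abbreviate $\hat\mu=\hat\mu_t(\vartheta)$ and $\bar\mu=\bar\mu_t(\vartheta)$. Fix $y\in\mathcal X$ and $s\in[0,1]$. Starting from $\bar\mu+s\delta_y$, replace each $\mathbb E\zeta_\tau$ by $\zeta_\tau$, one at a time. All intermediate measures lie in $\mathcal M$. At each replacement, the linear term in (4) has mean zero by independence. Therefore
$$|\mathbb Ef(\hat\mu+s\delta_y)-f(\bar\mu+s\delta_y)|\le\tfrac B2\sum(2c_\tau)^2\le8B/N .$$
For $\nu\in\{\hat\mu,\bar\mu\}$ and $s>0$, (4) also gives
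$$\Big|r_\nu(y)-\frac{f(\nu+s\delta_y)-f(\nu)}{s}\Big|\le\frac{Bs}2 .$$
Apply the first bound at $0$ and at $s=N^{-1/2}$. This yields
$$|\mathbb Er_{\hat\mu}(y)-r_{\bar\mu}(y)|\le Bs+\frac{16B}{Ns}=\frac{17B}{\sqrt N}.$$

Put $X_y=r_{\hat\mu}(y)-r_{\mu_{\vartheta_t}}(y)$. By Lemma B.1, $|\mathbb EX_y|\le19B/\sqrt N$. Changing one trajectory changes $X_y$ by at most $2Bc_\tau$, so McDiarmid's inequality and (5) give
$$\mathbb P(|X_y-\mathbb EX_y|>u)\le2e^{-Nu^2/(8B^2)}.$$
Thus $\mathbb E\exp(NX_y^2/(C_2B^2))\le2$ for an absolute $C_2$ and every $y$. Integrate over $y\sim\mu_{\vartheta_t}$ and apply Jensen's inequality. ∎

### B.3 Proof of Lemma 4.4

All batches $\mathcal D_j$ have law $P_{\theta_0}$, so we may regard them as drawn at the start of the epoch. List their trajectories as $Z=(Z_m)_m$. Let $Z^t$ consist of the at most $2N$ trajectories that enter $\hat\mu_t$.

**Lemma B.3.** With dyadic partitions, the mutual information satisfies
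$$I(Z^t;\Theta)\le\frac{Ck^2}{N}\min\{k,\chi^2J\}.$$

*Proof.* Let the transcript $\mathsf T$ consist of the batches $\mathcal E_s$ and the scalars $Y_\tau,Y'_\tau$, in chronological order. Each $\theta_s$ is a function of the transcript before step $s$. Let $Q_z$ be the law of $\mathsf T$ given $Z=z$.

Suppose that $z$ and $z'$ differ in one trajectory. With the path held fixed, each $\hat\mu_s$ changes by at most $4/N$. Hence each $\hat r_s$ changes by at most $4B/N$ in supremum norm. Let $\sigma_s$ be the largest change of $\hat r_s-\hat r_{s^-}$ in supremum norm, over all admissible paths. Then $\sigma_s\le8B/N$.

Given the preceding transcript, the batch $\mathcal E_s$ has the same law under $Q_z$ and $Q_{z'}$. The scalars are conditionally Gaussian with equal variances. Since $\sum_{s=0}^{k-1}u_s^2\le2k^2$, the chain rule for relative entropy gives
$$\mathrm{KL}(Q_z\|Q_{z'})\le2k^2\,\frac{(4B/N)^2}{2B^2}+\sum_{s=1}^{k-1}u_s^2\,\frac{\sigma_s^2}{2B^2\beta_s^2}=\frac{16k^2}{N^2}+\frac{k^2}{2B^2}\sum_{s=1}^{k-1}\sigma_s^2 .\tag{6}$$
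In particular, this is at most $Ck^3/N^2$.

Now assume (H), and let the changed trajectory belong to $\mathcal D_j$. For the single index $s=j$, keep the bound $\sigma_s\le8B/N$. For $s\ne j$ there are two cases.

- If $j\ge1$, then $\hat\mu_s$ and $\hat\mu_{s^-}$ change by the same signed measure $\zeta$, possibly zero, with $\|\zeta\|_1\le4/N$. Condition (H) and Lemma B.1 give $\sigma_s\le4\chi B\sqrt{3\beta_s}/N$.
- If $j=0$, they change by $\zeta$ and $\zeta+\zeta'$ respectively, with $\|\zeta\|_1\le2/N$ and $\|\zeta'\|_1\le2\beta_s/N$. The measure $\hat\mu_{s^-}+\zeta$ is a convex combination of the old and new values of $\hat\mu_{s^-}$, so it lies in $\mathcal M$. The preceding bound therefore holds with an extra term $2B\beta_s/N$.

Since $\sum_{s=1}^{k-1}\beta_s=J/2$, the right side of (6) is at most $C\chi^2Jk^2/N^2$.

Finally, independence of the $Z_m$ and the chain rule give
$$I(Z^t;\Theta)\le I(Z^t;\mathsf T)\le\sum_{m:\,Z_m\in Z^t}I(Z_m;\mathsf T\mid Z_{-m}).$$
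By convexity of relative entropy, each summand is at most the supremum of $\mathrm{KL}(Q_z\|Q_{z'})$ over pairs differing in coordinate $m$. There are at most $2N$ summands. ∎

We now prove the three bounds of Lemma 4.4.

**First bound.** The Donsker–Varadhan inequality states that $\mathbb E_PW\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^W$. Take for $P$ the joint law of $(Z^t,\Theta)$, and for $Q$ the product of its marginals. With $W=Ne_t^2/(C_2B^2)$, Lemma B.2 gives
$$\mathbb Ee_t^2\le\frac{C_2B^2}{N}\big(I(Z^t;\Theta)+\log2\big).$$
Now apply Lemma B.3.

**Second bound.** The error $e_t(\vartheta)$ depends on $\vartheta$ only through its values at the right endpoints of $\mathcal P_t$. There are at most $J$ such values, each within distance $\rho$ of $\theta_0$.

Put $\omega=1/(Nkh)$. By the volume bound, there is a set $\mathcal N$ of at most $(3/\omega)^{dJ}$ admissible paths such that every admissible $\vartheta$ is within $\omega\rho$ of some $\vartheta'\in\mathcal N$ at all these endpoints. Lemma B.2 and Jensen's inequality give
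$$\mathbb E\max_{\vartheta'\in\mathcal N}e_t(\vartheta')^2\le\frac{C_2B^2}{N}\log(2|\mathcal N|)\le\frac{CB^2}{N}\,dJ\log(Nh).$$

The map $\theta\mapsto\bar w_\theta(\tau)$ is $2G\ell(\tau)$-Lipschitz, and $G\rho\le1$. Hence, simultaneously for all such pairs,
$$\|\hat\mu_t(\vartheta)-\hat\mu_t(\vartheta')\|_1\le A:=\frac{4k\omega}{N}\sum_{\tau\in Z^t}\ell(\tau),\qquad\text{with}\quad\mathbb EA\le8/N .$$
By (3), $\|\mu_{\vartheta_t}-\mu_{\vartheta'_t}\|_1\le\omega$. All pseudo-reward differences are bounded by $2B$, so
$$|e_t(\vartheta)^2-e_t(\vartheta')^2|\le CB^2(A+\omega).$$
The right side has expectation at most $CB^2/N$, which proves the second bound.

**Third bound.** For $(i,j]\in\mathcal P_t$, the points $\theta_i,\theta_j$ are determined before $\mathcal D_j$ is used. Thus, in chronological order,
$$M_t=\hat\mu_t-\bar\mu_t(\Theta)\tag{7}$$
is a sum of martingale differences of total variation norm at most $2c_\tau$. This holds for either partition. Orthogonality and (5) give $\mathbb E\|\int\phi\,dM_t\|^2\le16/N$. Condition (E) and Lemma B.1 then yield $\mathbb Ee_t^2\le C\kappa^2B^2/N$. ∎

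### B.4 Proof of Theorem 4.5

**Lemma B.4.** For either partition, $\mathbb E\|v_t-\mathcal G(\theta_t,\hat r_t)\|^2\le CJB^2g^2/k^2$.

*Proof.* Condition on everything generated before $\mathcal E_s$, including $\hat r_s$. For $s\ge1$, the summands defining $v_s-v_{s^-}$ are independent. By (1), each has mean
$$\mathcal G(\theta_s,\hat r_s)-\mathcal G(\theta_{s^-},\hat r_{s^-}).$$
We have $\|\hat r_s-\hat r_{s^-}\|_\infty\le3B\beta_s$ by Lemma B.1, and $\|\theta_s-\theta_{s^-}\|\le\rho\beta_s$. By Lemma 4.3, each summand has second moment at most $CB^2g^2\beta_s^2$. Their average therefore has variance at most
$$CB^2g^2\beta_s^2/u_s^2=CB^2g^2/k^2.$$
Likewise, $v_0$ has conditional mean $\mathcal G(\theta_0,\hat r_0)$ and satisfies the same variance bound.

The error at time $t$ is the sum of these centered errors along the chain $t,t^-,(t^-)^-,\dots,0$. They are martingale differences, and there are at most $J+1$ of them. ∎

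**End of the proof.** The choice of $N$ gives $k^2\le N\le2k^{5/2}$, so $\log(Nh)\le C\log_2(kh)$. Whichever term attains the minimum defining $N$, Lemma 4.4 yields $\mathbb Ee_t^2\le CB^2/k^2$. By (1), (3) and Lemma B.4,
$$\mathbb E\|v_t-\nabla\Phi(\theta_t)\|\le CBg\sqrt J/k .$$

For any vectors $a$ and $v$,
$$\langle a,v/\|v\|\rangle\ge\|a\|-2\|a-v\|.\tag{8}$$
Combining (8) with the smoothness of $\Phi$ and the bound $g\alpha\le1/k$ gives
$$\mathbb E\Phi(\theta_{t+1})-\mathbb E\Phi(\theta_t)\ge\alpha\,\mathbb E\|\nabla\Phi(\theta_t)\|-C\alpha Bg\sqrt J/k .$$
Summing over all $Rk$ steps, we obtain
$$\mathbb E\|\nabla\Phi(\bar\theta)\|\le\frac{\Delta}{R\rho}+\frac{CBg\sqrt J}{k}\le\epsilon$$
when $C_1$ is large enough.

Each epoch uses at most $N(1+J/2)+2k^2$ trajectories. Since $k=\tilde O(Bg/\epsilon)$ and $R=\tilde O(1+\Delta g/\epsilon)$, the stated count follows. ∎

## C. Proof of Theorem 4.9: Global Optimality

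We measure progress through $f(\hat\mu_t)$, which avoids the use of Lemma 4.4. For the analysis, also draw $\mathcal D_k$ and define $\hat\mu_k$ by (2). Recall that $\sqrt N=k$.

**Step 1: a bound uniform over pseudo-rewards.** Let $M_t$ be as in (7), and let $s\in\{k,-k\}$. Apply (4) successively to the martingale differences of $sM_t$, as Assumption 4.7 permits. By (5),
$$\mathbb Ef(sM_t)\ge f(0)-\tfrac B2N\sum(2c_\tau)^2\ge f(0)-8B .$$
For every $\nu\in\mathcal M$, concavity gives
$$f(sM_t)\le f(\nu)+\langle r_\nu,sM_t-\nu\rangle\le f(0)+6B+s\langle r_\nu,M_t\rangle .$$
This inequality holds pathwise, so $\nu$ may depend arbitrarily on the data. Taking expectations for both signs of $s$ and using Lemma B.1, we get
$$\big|\mathbb E\langle r_\nu,\hat\mu_t-\mu_{\theta_t}\rangle\big|\le16B/k\qquad\text{for every random }\nu\in\mathcal M.\tag{9}$$

Concavity also gives
$$\langle\hat r_t,\hat\mu_t-\mu_{\theta_t}\rangle\le f(\hat\mu_t)-\Phi(\theta_t)\le\langle r_{\mu_{\theta_t}},\hat\mu_t-\mu_{\theta_t}\rangle ,$$
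so (9) implies
$$|\mathbb Ef(\hat\mu_t)-\mathbb E\Phi(\theta_t)|\le16B/k.\tag{10}$$
Define $U_t=f(\mu^\star)-\mathbb Ef(\hat\mu_t)-\epsilon_0$. By concavity, (9) and Assumption 4.8,
$$U_t\le\mathbb E\langle\hat r_t,\mu^\star-\hat\mu_t\rangle-\epsilon_0\le D\,\mathbb E\|\mathcal G(\theta_t,\hat r_t)\|+16B/k.\tag{11}$$

**Step 2: one iteration.** The increment $\hat\mu_{t+1}-\hat\mu_t$ has norm at most $3/k$. Condition on everything generated before $\mathcal D_{t+1}$. By the computation in Lemma B.1, the conditional mean of the increment is within $3/N$ of
$$\mu_{\theta_{t+1}}-\mu_{\theta_t}+\tfrac1k(\mu_{\theta_0}-\hat\mu_0).$$
Apply (4), and then (9) at time $0$ with $\nu=\hat\mu_t$. This gives
$$U_{t+1}\le U_t-\mathbb E\langle\hat r_t,\mu_{\theta_{t+1}}-\mu_{\theta_t}\rangle+CB/k^2 .$$
The Lipschitz continuity of $\mathcal G(\cdot,\hat r_t)$, inequality (8) and Lemma B.4 give
$$\mathbb E\langle\hat r_t,\mu_{\theta_{t+1}}-\mu_{\theta_t}\rangle\ge\alpha\,\mathbb E\|\mathcal G(\theta_t,\hat r_t)\|-CB\sqrt J/k^2 .$$
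Using (11) and $\alpha/D\le1/k$, we obtain
$$U_{t+1}\le(1-\alpha/D)\,U_t+CB\sqrt J/k^2 .$$

**Step 3: summing over epochs.** Let $V_n$ be the value of $f(\mu^\star)-\mathbb E\Phi-\epsilon_0$ at the iterate reached after $n$ epochs, and let $q=(1-\alpha/D)^k$. Iterating Step 2 and applying (10) at both ends of an epoch yields
$$V_{n+1}\le qV_n+CB\sqrt J/k .$$
We have $V_0\le2B$ and $q\le e^{-\rho/D}$. Since $\rho/D\le1$, also $1-q\ge\rho/(2D)$. With $1/\rho=4C_0Jg$, it follows that
$$V_R\le2Be^{-R\rho/D}+\frac{CBDgJ^{3/2}}{k}\le\epsilon$$
when $C_1$ is large enough.

Each epoch uses at most $4k^2$ trajectories. As $k=\tilde O(BDg/\epsilon)$ and $R=\tilde O(Dg)$, the total is $\tilde O\big(B^2(Dg)^3\epsilon^{-2}\big)$. ∎
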